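# Learning One-Hidden-Layer ReLU Networks through a Nonlinear Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Known polynomial-time algorithms for wide one-hidden-layer ReLU networks use the fact that the label is linear in the hidden units. A threshold or a second ReLU at the output destroys this linearity. We prove that such networks remain learnable in polynomial time under Gaussian inputs when the hidden weights are well conditioned. The width may equal the dimension, and the biases and output weights may have either sign. The result covers binary labels, with or without probit noise, provided the output bias or the noise level is at least inverse polynomial in magnitude. It also covers real labels produced by any unknown monotone Lipschitz activation, including ReLU, without that proviso. The algorithm finds differential equations for the label by solving a linear system, and reads the hidden units from the points where these equations degenerate. Even at polynomial condition number, it lists every unit whose kink has a noticeable effect on the labels.

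## 1 Introduction

A one-hidden-layer ReLU network with non-degenerate weights and a linear output can be learned from Gaussian examples in polynomial time [2]. With two hidden layers and a ReLU output, learning is cryptographically hard, even when all singular values of the weight matrices are at least inverse polynomial [9]. These results leave open the simplest network with two nonlinear layers: one hidden layer followed by an output activation. This case includes the usual one-hidden-layer classifier.

> Can a well-conditioned one-hidden-layer ReLU network be learned in polynomial time when only its sign, or another monotone function of its value, is observed?

To our knowledge, no such algorithm was known even for orthonormal hidden weights. The available general bounds are exponential in the width or in the inverse accuracy [8, 10, 13, 16].

The obstacle appears already in the second derivative. For a linear output, each expected derivative of the network is a sum of rank-one tensors, one per unit. For $\psi(h)$, the Hessian also contains $\psi''(h)\nabla h\nabla h^\top$, which couples all pairs of units.

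We use a property that survives the output activation. Where a unit is inactive, the label is invariant under a translation. Where it is active, the label obeys a scaling equation about an unknown center. Composing the two gives an equation on the whole space whose leading coefficients vanish at the unit's kink. Our contributions are:

1. **Hidden units from binary labels.** In time polynomial in all parameters, including the condition number, we list every visible unit (Theorem 1).
2. **Polynomial-time classification.** At constant condition number, threshold and probit networks are learnable with no visibility assumption, unless both output bias and noise are negligible (Theorem 2).
3. **Unknown output activations.** Every monotone Lipschitz output is learnable at constant condition number (Theorem 3). For a ReLU output, we also give two conditions under which a polynomial condition number suffices (Proposition 2).

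Section 5 states the cases that remain open. The appendices contain the proofs.

## 2 One-sided symmetry and hidden-unit recovery

Let $x\sim N(0,I_d)$, with density $\gamma$. Write $\varphi$ and $\Phi$ for the univariate normal density and distribution function. The network is
$$
h(x)=c+\sum_{i=1}^k a_i\,(s_i(x))_+,\qquad s_i(x)=w_i^\top x+b_i,
$$
where the $w_i$ are linearly independent unit vectors and $a_i\ne0$. Let $u_1,\dots,u_k$ be the dual basis of their span, so that $w_j^\top u_i=\mathbf 1\{i=j\}$. Put
$$
\kappa=\max_i\|u_i\|,\qquad x_*=-\sum_i b_iu_i,\qquad H_i=\{s_i=0\}.
$$
The number $1/\kappa$ is the smallest distance from one weight vector to the span of the others. Thus $\kappa$ is at most the condition number of the weight matrix. It equals one for orthonormal weights, and is $O(1)$ with high probability for $k\le0.99d$ random directions. The function $h-c$ is positively homogeneous of degree one about $x_*$.

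A binary label is
$$
y=\mathbf 1\{h(x)+\tau Z>0\},\qquad F(x)=\mathbb E[y\mid x],
$$
where $Z\sim N(0,1)$ is independent of $x$ and $\tau\ge0$ is unknown.

One parameter $n$, larger than an absolute constant, bounds $d,\kappa,\tau,|c|,|a_i|,|b_i|$. The target accuracy and failure probability are $1/n$; increasing $n$ improves both. The learner is given $n$ and an upper bound on $\kappa$. We count arithmetic operations. The symbol $\mathrm{poly}$ means $n^{O(1)}$ with an absolute exponent, independent of the auxiliary accuracies $\omega,\eta,\rho$ introduced later.

For binary labels we assume
$$
\max\{|c|,\tau\}\ge1/n. \tag{1}
$$
An inverse-polynomial random perturbation of $c$ ensures this with high probability, after enlarging $n$. Call an instance *regular* if either $\tau\ge1/n$, or $\tau=0$ and $|c|\ge1/n$.

The *visibility* of unit $i$ is
$$
v_i=\varphi(b_i)\,p_i(1-p_i),\qquad p_i=\Pr(y=1\mid s_i=0).
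$$
It is noticeable when the kink lies in the bulk of the Gaussian and both labels occur on it.

### 2.1 Equations on the two sides of a kink

**Idea.** Moving along $u_i$ changes only unit $i$. On the inactive side this does nothing. On the active side it imitates a change of output bias, which homogeneity converts into a dilation.

Let $\mathcal E=(x-x_*)^\top\nabla$. In the sense of distributions,
$$
\partial_{u_i}F=0\ \text{ on }\{s_i<0\},\qquad L_iF=0\ \text{ on }\{s_i>0\}, \tag{2}
$$
where
$$
L_i=\mathcal E+\frac c{a_i}\partial_{u_i}+\frac{\tau^2}{a_i^2}\partial_{u_i}^2 .
$$

These operators are unknown, so we search the linear space
$$
\mathcal D=\Big\{D=\sum_{|\alpha|\le3}P_\alpha(x)\partial^\alpha:\ \deg P_\alpha\le3\Big\},
$$
with the Euclidean norm on coefficients. Write $D[x,w]=\sum_{|\alpha|=3}P_\alpha(x)w^\alpha$ for the principal symbol and $D^*$ for the formal adjoint. For each monomial $q$ of degree at most $64$, set
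$$
(MD)_q=\langle DF,q\gamma\rangle=\mathbb E\big[y\,\gamma^{-1}D^*(q\gamma)\big]. \tag{3}
$$
Every entry of $M$ is the correlation of $y$ with a known polynomial of degree at most $70$. Sample means therefore estimate $M$ to any inverse-polynomial accuracy.

**Proposition 1 (Symbols vanish at visible kinks).** *Consider a regular instance and a unit with $|a_i|,v_i\ge1/n$.*

*(a) Some $D_i\in\mathcal D$ of norm at most $\mathrm{poly}$ satisfies $D_iF=0$. Its coefficients are divisible by $s_i^2$, and $\nabla_x^2D_i[x,w_i]=w_iw_i^\top$ on $H_i$.*

*(b) There is a positive measure $\nu_i$ on $H_i$, of mass at least $1/\mathrm{poly}$, such that every $D\in\mathcal D$ satisfies*
$$
\int D[x,w_i]^2\,d\nu_i(x)\le\mathrm{poly}\cdot\|D\|\,\|MD\|.
$$

Appendix A proves (2) and the proposition.

### 2.2 Units from rank drops

**Idea.** The approximate kernel of $M$ may contain many accidental equations. Part (b) constrains all of them, while part (a) supplies one whose symbol becomes nonzero just off the kink. The matrix of leading coefficients therefore loses rank at the kink. Few such drops can occur along any line, which lets us separate tangent directions from normal ones.

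For a linear map $A$, let $\ker_\epsilon A$ be the span of its right singular vectors with singular value at most $\epsilon$, including its kernel. Every vector $v$ lies within $\|Av\|/\epsilon$ of this space.

**Algorithm 1 (Candidate hidden units).** Set $\omega=n^{-C}$ for a large absolute constant $C$.

1. Compute $\widehat M$ with $\|\widehat M-M\|\le\omega^{40}/2$. Let $\mathcal N=\ker_{\omega^{20}}\widehat M$. For $D\in\mathcal N$, define $S(x)D=(P_\alpha(x))_{|\alpha|=3}$.
2. Draw $x\sim N(0,I_d)$. Compute orthonormal bases $(Y_l)$ and $(z_m)$ of
$$
\ker_{\omega^8/2}\big[D\mapsto(S(x)D,\partial_1S(x)D,\dots,\partial_dS(x)D)\big]
\quad\text{and}\quad
\ker_{\omega^8/2}S(x)^\top .
$$
3. Form $G_{lm}=\nabla^2\big(z_m^\top S(\cdot)Y_l\big)(x)$ and $G=\sum_{l,m}g_{lm}G_{lm}$, with independent standard normal $g_{lm}$.
4. Take the span of the $\min\{4,d\}$ eigenvectors of $G$ whose eigenvalues have largest magnitude. For every $\widehat w$ in an $\omega^{1/3}$-net of its unit sphere, list $x'\mapsto\widehat w^\top(x'-x)$.
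5. Repeat steps 2–4 independently $\lceil\omega^{-21}\rceil$ times.

**Theorem 1 (Recovery of visible units).** *Assume (1). Two runs of Algorithm 1, at suitable accuracies, use $n^{O(1)}$ samples and time. With probability at least $1-1/n$, their combined list approximates, within $1/n$ in coefficients, every $s_i$ with $|a_i|,v_i\ge1/n$.*

The proof is in Appendices B and C. The list may contain false candidates, which do not affect the prediction guarantees.

## 3 From recovered units to prediction guarantees

### 3.1 Binary labels

**Idea.** If a kink is invisible, then either it is far away or the label is almost constant on its inactive side. The unit can then be replaced by a linear function or by zero. A convex fit over the input coordinates and the listed units finishes the task.

**Theorem 2 (Threshold and probit networks).** *Assume (1). Using $n^{O(\kappa^2)}$ samples and time, one can compute a one-hidden-layer ReLU network $\widehat g$ such that, with probability at least $1-1/n$,*
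$$
\|\Phi(\widehat g)-F\|_{L^2(\gamma)}\le1/n .
$$
*If every $v_i\ge1/n$, the cost is $n^{O(1)}$.*

For $\tau=0$, the classifier $\mathbf 1\{\widehat g>0\}$ has error at most $4/n^2$. The exponent of the running time depends on neither the width nor the accuracy.

### 3.2 Real-valued output activations

**Idea.** Thresholding a monotone output gives a binary problem with a shifted output bias. Almost all thresholds satisfy (1), even when $c=\tau=0$.

**Theorem 3 (Unknown monotone output).** *Let $y=\psi(h(x)+\tau Z)$, where $\psi$ is unknown, nondecreasing and $n$-Lipschitz, with $|\psi(0)|\le n$. Condition (1) is not assumed. With probability at least $1-1/n$, one can learn $\mathbb E[y\mid x]$ to $L^2(\gamma)$ error $1/n$ using $n^{O(\kappa^2)}$ samples and time.*

**Proposition 2 (ReLU output at polynomial condition number).** *For $y=(h(x))_+$, the cost in Theorem 3 improves to $n^{O(1)}$ in either of these cases:*

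*(a) $m_i:=\varphi(b_i)\,\mathbb E[y\mid s_i=0]\ge1/n$ for every $i$;*

*(b) every $a_i$ is negative.*

Appendix D proves these three statements.

## 4 Related work

**Linear outputs.** Moment and tensor methods learn non-degenerate one-hidden-layer networks [2, 4, 15]. Recent algorithms remove the conditioning assumption for positive sums of ReLUs [11, 19]. Fu, Chi and Liang [12] treat binary labels, but their label probability is an average of hidden activations, so it is still linear in the units.

**Nonlinear outputs.** The closest positive result is that of Goel and Klivans [13], who learn sigmoid hidden units under a known monotone Lipschitz output. Their guarantee for ReLU hidden units is superpolynomial. Low-degree approximation gives exponents that grow with the inverse accuracy [10, 16], and the algorithm of Chen, Klivans and Meka [8] is exponential in the number of units. Goel and Panigrahy [14] recover a lowest layer with high thresholds. Zhou [20] learns a different nonadditive model, the maximum of noisy affine functions. Hard-label extraction [7] uses bends of the decision boundary, but locates them with chosen queries.

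**Equations from moments.** Finding an annihilating operator from moments, and singularities from its coefficients, is an established method in one dimension [5]. Related multivariate methods handle algebraic boundaries, using moments whose order grows with the degree of the boundary [6, 17, 21]. Our decision boundary can have exponentially many facets. Zhao and Ni [18] show that a Gaussian-smoothed homogeneous measure satisfies an Ornstein–Uhlenbeck equation whose weak form is linear in the unknown center. The second equation in (2) is of this type, with smoothing in one direction and validity on one halfspace. Proposition 1(b) is a quantitative form of the classical fact that solutions can have kinks only on characteristic surfaces. The final convex fit uses the matching loss of [1].

## 5 Limitations and conclusion

The results require Gaussian inputs and $k\le d$. The exponents are large, and the fitted network is wider than the target. Logistic label noise is not covered, nor are noiseless threshold labels with $c=0$. At polynomial condition number, prediction needs visibility or a condition from Proposition 2. We therefore do not settle the full smoothed model of [9], in which a small perturbation can leave kinks hidden where the output is zero.

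For well-conditioned hidden weights, the question in the introduction has a positive answer for every monotone Lipschitz output, and for threshold and probit outputs satisfying (1).

## References

[1] P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. NIPS, 1995.

[2] P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS, 2021.

[3] D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

[4] A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT, 2019.

[5] D. Batenkov. Moment inversion problem for piecewise D-finite functions. *Inverse Problems*, 2009.

[6] F. Bréhard, M. Joldes, J.-B. Lasserre. On moment problems with holonomic functions. ISSAC, 2019.

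[7] N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. EUROCRYPT, 2025.

[8] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.

[9] A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS, 2023.

[10] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. NeurIPS, 2023.

[11] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[12] H. Fu, Y. Chi, Y. Liang. Guaranteed recovery of one-hidden-layer neural networks via cross entropy. *IEEE Trans. Signal Process.*, 2020.

[13] S. Goel, A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. COLT, 2019.

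[14] S. Goel, R. Panigrahy. Recovering the lowest layer of deep networks with high threshold activations. arXiv:1903.09231.

[15] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

[16] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.

[17] J.-B. Lasserre, M. Putinar. Algebraic-exponential data recovery from moments. *Discrete Comput. Geom.*, 2015.

[18] Z. Zhao, Q. Ni. Recovering weighted tangent geometry from a single-scale score field. arXiv:2608.22334.

[19] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[20] F. Zhou. Linear regression with self-selection bias in polynomial time. arXiv:2611.17228.

[21] A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.

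## Appendix A. One-sided equations and the symbol bound

We use the following consequence of Gaussian isoperimetry [3]. If a finite nonzero measure $\mu$ has a log-concave density with respect to a standard Gaussian, then its Minkowski boundary measure satisfies
$$
\mu^+(A)\ge\frac{\mu(A)\,\mu(A^c)}{\mu(A)+\mu(A^c)} \tag{4}
$$
for every Borel set $A$.

**Lemma A.1 (Anti-concentration).** *Let $g$ be Lipschitz, with $g-c$ positively homogeneous of degree one about $x_*$. If $|c|\ge1/n$, then $\Pr(|g|\le\Delta)\le\mathrm{poly}\cdot\Delta$. This also holds conditionally on $x\in H_i$. Under (1), $\Pr(|g+\tau Z|\le\Delta)\le\mathrm{poly}\cdot\sqrt\Delta$.*

*Proof.* For the first claim, assume $\Delta<|c|/2$ and let $\chi$ clip its argument to $[-\Delta,\Delta]$. Since $\mathcal Eg=g-c$, integration by parts gives
$$
\mathbb E\big[\mathbf 1\{|g|<\Delta\}(g-c)\big]=\mathbb E\big[\chi(g)\big((x-x_*)^\top x-d\big)\big].
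$$
The left side has magnitude at least $\frac{|c|}2\Pr(|g|<\Delta)$. The right side has magnitude at most $\mathrm{poly}\cdot\Delta$. The same calculation applies inside $H_i$, which contains $x_*$.

For the last claim, assume $\Delta\le1$. If $\tau\ge\min\{1/n,\sqrt\Delta\}$, use the bound $\Delta/\tau$. Otherwise $|c|\ge1/n$, and the probability is at most $\Pr(|g|\le\Delta+\tau|Z|)\le\mathrm{poly}\cdot(\Delta+\tau)$. ∎

### Proof of Proposition 1

Drop the index $i$ and put $t=s_i$. Complete $s_1,\dots,s_k$ to affine coordinates $(t,s')$ using an orthonormal basis of $\operatorname{span}(w_j)^\perp$. These coordinates vanish at $x_*$, and
$$
\partial_t=\partial_u,\qquad \mathcal E=\sum_js_j\partial_{s_j}.
$$
The coefficient of $\partial_t^3$ in an operator $D\in\mathcal D$ is $D[x,w]$.

**The one-sided equations.** For $t<0$, the function $F$ does not depend on $t$. For $\tau>0$, write $F=f(h)$ with $f=\Phi(\cdot/\tau)$, so that $hf'(h)+\tau^2f''(h)=0$. On $\{t>0\}$,
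$$
\mathcal EF=(h-c)f'(h),\qquad \partial_tF=af'(h),\qquad \partial_t^2F=a^2f''(h).
$$
Hence $LF=0$ there. The set $\{h=0,\ t>0\}$ is null because $a\neq0$. Letting $\tau\downarrow0$ therefore proves (2) for $\tau=0$ as well.

**The kink measure.** On $H$, define $F_\theta=\Pr(h+\tau Z+\theta>0\mid x)$. Then $F(t,s')=F_{at_+}(s')$.

The map $\theta\mapsto F_\theta$ is smooth near zero, with values in tempered distributions. For $\tau>0$ this is immediate. For $\tau=0$ it follows from
$$
F_\theta(s')=F_0\!\left(\frac{c}{c+\theta}\,s'\right),\qquad|\theta|<|c|. \tag{5}
$$
Since $F_\theta$ is nondecreasing in $\theta$, its derivative $\dot F_0$ is a positive measure. Set $\nu=\gamma\dot F_0$. Its mass is
$$
\nu(H)=\varphi(b)\,\frac d{d\theta}\Pr(h+\tau Z+\theta>0\mid t=0)\Big|_{\theta=0}.
$$
The function $h+\tau Z$ is $\mathrm{poly}$-Lipschitz on $H\times\mathbb R$. Applying (4) there gives $\nu(H)\ge v_i/\mathrm{poly}$.

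**A jump formula.** Near $t=0$, the distribution-valued function $t\mapsto F(t,\cdot)$ is continuous and smooth on each side. Its first derivative jumps by $a\dot F_0$. For $m\ge2$, it follows that $\partial_t^mF$ is the sum of its piecewise derivative, the term $a\dot F_0\,\delta^{(m-2)}(t)$, and terms involving lower derivatives of $\delta(t)$.

Let $P$ have polynomial coefficients and order at most $m$, and let $p$ be its coefficient of $\partial_t^m$. If $PF=0$ off $H$, the piecewise part of $PF$ vanishes. Multiplying by powers of $t$ then gives
$$
t^{m-2}PF=(-1)^m(m-2)!\,a\,p\,\dot F_0\,\delta(t),\qquad t^{m-1}PF=0. \tag{6}
$$

**Part (a).** Define
$$
(\Lambda,P)=
\begin{cases}
(c/a,\ \partial_t^2L),&\tau=0,\\
(\tau^2/a^2,\ \partial_tL),&\tau>0.
\end{cases}
$$
Regularity gives $1/\mathrm{poly}\le|\Lambda|\le\mathrm{poly}$. By (2) and the identity $\partial_tL=(L+1)\partial_t$, we have $PF=0$ on both sides of $H$. The operator $P$ has order three and affine coefficients. Thus $D_i=t^2P/(2\Lambda)$ belongs to $\mathcal D$, and it annihilates $F$ by (6).

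Its symbol at $w$ is $t^2(t+\Lambda)/(2\Lambda)$ when $\tau=0$, and $t^2/2$ otherwise. Both have Hessian $ww^\top$ on $H$.

**Part (b).** Put $X=t+c/a+(\tau/a)^2\partial_t$. Direct calculation gives
$$
[L,X]=X,\qquad [L,s_j]=s_j\quad(j\ne i),\qquad [L,\partial_{s_j}]=-\partial_{s_j}\quad(\text{all }j).
$$
Every $D\in\mathcal D$ is a linear combination of products of at most six of these generators. Each product $Q$ satisfies $[L,Q]=jQ$ for an integer $|j|\le6$. Consequently $(L-j)QF=QLF=0$ on $\{t>0\}$.

On $\{t<0\}$, the distribution $DF$ is at most cubic in $t$. Therefore
$$
R=\partial_t^4\prod_{j=-6}^6(L-j)=\Big(\prod_{j=-6}^6(L+4-j)\Big)\partial_t^4
$$
annihilates $DF$ on both sides of $H$.

Apply (6) to $RD$, with $m=20$ if $\tau=0$ and $m=33$ otherwise. On $H$, its coefficient of $\partial_t^m$ is $\Lambda^{13}q$, where $q=D[\cdot,w]$. Testing against $q\gamma$ yields
$$
(-1)^m(m-2)!\,a\Lambda^{13}\int q^2\,d\nu=\big\langle DF,\ R^*(t^{m-2}q\gamma)\big\rangle .
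$$
The last test function is $\gamma$ times a polynomial of degree at most $31+3+4+26=64$. Its coefficient norm is at most $\mathrm{poly}\cdot\|D\|$. Equation (3) and Cauchy–Schwarz finish the proof. ∎

## Appendix B. Rank drops along a line

**Lemma B.1.** *Let $S(t)$ be a matrix with $N$ rows whose entries are real polynomials of degree at most three. Suppose $B\ge1$, $\|S'''\|\le B$, and $0<\omega\le1/(100B)$. Call $t$ singular if $\|S''(t)\|\le B$ and there are unit vectors $Y,z$ with*
$$
\|S(t)Y\|,\ \|S'(t)Y\|,\ \|S(t)^\top z\|\le\omega^8,\qquad |z^\top S''(t)Y|\ge\omega .
$$
*The singular points have Lebesgue measure at most $100BN^3\omega$.*

*Proof.* Put $\delta=\omega^2$, $\lambda=\omega^6$, and $\Pi=SS^\top(SS^\top+\lambda^2I)^{-1}$. The singular value decomposition shows that
$$
\|(I-\Pi)S\|\le\lambda/2,\qquad \|\Pi z\|\le\|S^\top z\|/(2\lambda).
$$

At a singular point, let $v=2\delta^{-2}S(t+\delta)Y$. Taylor's formula gives
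$$
\|v-S''(t)Y\|\le B\omega^2/3+2\omega^4+2\omega^6\le\omega/4 .
$$
Hence $|z^\top v|\ge3\omega/4$ and $\|v\|\le2B$. Also
$$
\|(I-\Pi(t+\delta))v\|\le\lambda/\delta^2\le\omega/4 .
$$
It follows that $\|\Pi(t+\delta)z\|\ge\omega/(4B)$, whereas $\|\Pi(t)z\|\le\omega^2/2$. Thus
$$
\|\Pi(t+\delta)-\Pi(t)\|\ge\omega/(8B). \tag{7}
$$

Each entry of $\Pi$ is a rational function of degree at most $6N$ with values in $[-1,1]$. A nonconstant entry takes each value at most $6N$ times, so its total variation is at most $12N$. Summing over entries gives
$$
\int_{\mathbb R}\|\Pi(t+\delta)-\Pi(t)\|\,dt\le12N^3\delta .
$$
Together with (7), this proves the bound. ∎

## Appendix C. Recovery of visible units

First consider a regular instance, and fix a unit with $|a_i|,v_i\ge1/n$. Keep the notation of Appendix A. Let $r=1$ if $\tau>0$ and $r=2$ if $\tau=0$. Let $\mu$ be $\gamma$ times $(d-r)$-dimensional surface measure on the support of $\nu$. When $r=2$, omit from $\mu$ the points lying on other kinks.

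**Lemma C.1 (Flat pieces).** *The total mass of $\mu$ is at most $\mathrm{poly}$. There are $R_0\le\mathrm{poly}$, $\Delta\in[1/\mathrm{poly},1/R_0]$, and a set $A$ in the ball of radius $R_0$ such that:*

- *$\nu(A)\ge\nu(H)/2$, and $\nu\le\mathrm{poly}\cdot\mu$ on $A$;*
- *within distance $\Delta$ of each $\xi\in A$, the support of $\nu$ coincides with an affine space $\xi+T_\xi$ of codimension $r$.*

*Proof.* If $\tau>0$, the support is $H$ and $\nu\le\mu/\tau$. A large enough ball in $H$ serves as $A$.

Let $\tau=0$. Differentiating (5) gives $\dot F_0=-\mathcal EF_0/c$. Integration by parts on $H$ shows that, for smooth $\chi$ of polynomial growth,
$$
\Big|\int\chi\,d\nu\Big|\le\mathrm{poly}\int_H\big((1+\|x\|^2)|\chi|+|\mathcal E\chi|\big)\gamma . \tag{8}
$$
The choices $\chi=1$ and $\chi=\|x\|^2$ bound the mass and second moment of $\nu$ by $\mathrm{poly}$.

For $j\ne i$, take $\chi=\chi_0(s_j/\Delta)$, where $\chi_0\ge0$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Since $\mathcal Es_j=s_j$, we have $|\mathcal E\chi|=O(1)$. Conditionally on $H$, the standard deviation of $s_j$ is at least $1/\kappa$. Equation (8) and Cauchy–Schwarz give
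$$
\nu\{|s_j|\le\Delta\}\le\mathrm{poly}\cdot\sqrt\Delta .
$$

We may therefore retain half the mass while requiring $\|x\|\le R_0$ and $|s_j|>\Delta$ for every other unit $j$. Away from the other kinks, $h|_H$ is locally affine. On its zero set, $\mathcal Eh=-c$, so
$$
|c|/\|x-x_*\|\le\|\nabla_Hh\|\le\mathrm{poly}.
$$
The zero set is thus locally flat, and $d\mu=\|\nabla_Hh\|\,d\nu$. All the claims follow. ∎

### Proof of Theorem 1

Condition on $\|\widehat M-M\|\le\omega^{40}$, so that $\mathcal N$ and $S$ are fixed. On the ball of radius $R_0+1$, the map $S$ and its derivatives are bounded by some $B\le\mathrm{poly}$.

Put $z_*=(w^\alpha)_{|\alpha|=3}$, so that $z_*^\top S(x)D=D[x,w]$. Summing Proposition 1(b) over an orthonormal basis of $\mathcal N$ gives
$$
\int\|S(\xi)^\top z_*\|^2\,d\nu(\xi)\le\mathrm{poly}\cdot\omega^{20}. \tag{9}
$$
Since $MD_i=0$, the operator $D_i$ lies within $\mathrm{poly}\cdot\omega^{20}$ of $\mathcal N$.

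**Good points.** For each flat piece of the support, fix an orthonormal tangent basis $(e_j)$. Call $\xi\in A$ *bad* if zero is singular for $t\mapsto S(\xi+te)$, for some direction $e=e_j$ or $e=(e_j+e_l)/\sqrt2$ with $j\ne l$.

On any line parallel to $e$, the points that are bad for $e$ have length at most $\mathrm{poly}\cdot\omega$, by Lemma B.1. Each is the center of a segment of length $2\Delta$ inside its piece, and $\gamma$ varies by a bounded factor along that segment. Their $\gamma$-mass is therefore at most $\mathrm{poly}\cdot\omega/\Delta$ times the $\gamma$-mass of the line within the piece. Integrating over lines and summing over pieces and directions gives $\mu(\mathrm{bad})\le\mathrm{poly}\cdot\omega$.

Combine this with (9) and Markov's inequality. We obtain $A'\subseteq A$ with $\mu(A')\ge1/\mathrm{poly}$, containing no bad points, on which
$$
\|S(\xi)^\top z_*\|\le\mathrm{poly}\cdot\omega^{10}.
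$$
The normal discs of radius $\omega^{10}$ centered on $A'$ are disjoint, by local flatness. Their union has Gaussian measure at least $\omega^{20}/\mathrm{poly}$. Suppose the point $x$ drawn in step 2 lies in the disc centered at $\xi\in A'$.

**The matrix $G$ has approximate rank at most four.** Every pair $(Y_l,z_m)$ meets the three residual bounds of Lemma B.1 at $\xi$, in every unit direction. Since $\xi$ is not bad, polarization gives
$$
\|P_TG_{lm}P_T\|\le\mathrm{poly}\cdot\omega,
$$
where $P_T$ projects onto $T_\xi$.

With probability at least $0.9$, we have $\|g\|\le\mathrm{poly}$, and then the same bound holds for $P_TGP_T$. The matrix $G-P_TGP_T$ has rank at most $2r\le4$. Thus $\|Gv\|\le\mathrm{poly}\cdot\omega$ for every unit $v$ orthogonal to the space selected in step 4.

**That space nearly contains $w$.** The coefficients of $D_i$ vanish to second order at $\xi$. Hence the projection of $D_i$ onto $\mathcal N$, and the vector $z_*$, have residuals at most $\mathrm{poly}\cdot\omega^{10}$ under the two maps of step 2. They lie within $\mathrm{poly}\cdot\omega^2$ of the corresponding approximate kernels. Proposition 1(a) now gives coefficients $\beta_{lm}$ with
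$$
\Big\|\sum_{l,m}\beta_{lm}G_{lm}-ww^\top\Big\|\le\omega,\qquad 1/\mathrm{poly}\le\|\beta\|\le\mathrm{poly}.
$$

Write $g=g^\perp+\lambda\beta$ with $g^\perp\perp\beta$. The Gaussian variable $\lambda$ is independent of $g^\perp$, and its density is at most $\mathrm{poly}$. Put $G_0=\sum g^\perp_{lm}G_{lm}$. When $\|g\|\le\mathrm{poly}$,
$$
\|G-G_0-\lambda ww^\top\|\le\mathrm{poly}\cdot\omega .
$$
If $w$ is also farther than $\omega^{1/3}$ from the selected space, some unit vector $v$ satisfies
$$
|w^\top v|\ge\omega^{1/3},\qquad \|(G_0+\lambda ww^\top)v\|\le\mathrm{poly}\cdot\omega. \tag{10}
$$

Fix $G_0$, and suppose both $(\lambda,v)$ and $(\lambda',v')$ satisfy (10). Since $G_0$ is symmetric,
$$
|\lambda-\lambda'|\,|w^\top v|\,|w^\top v'|\le\mathrm{poly}\cdot\omega .
$$
All such $\lambda$ therefore lie in an interval of length $\mathrm{poly}\cdot\omega^{1/3}$. For large $C$, this interval has probability at most $0.1$.

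Each repetition thus lists a $\mathrm{poly}\cdot\omega^{1/3}$-approximation of $s_i=w^\top(\cdot-\xi)$ with probability at least $\omega^{20}/\mathrm{poly}$. Repetition and a union bound over the units prove the theorem for regular instances.

**Small positive noise.** Make the first run with parameter $2n$, and let $\omega$ be its accuracy. If $\tau\le\omega^{100}$, then (1) gives $|c|\ge1/n$. By Lemma A.1, setting $\tau$ to zero changes the label with probability at most $\mathrm{poly}\cdot\tau$, also conditionally on $H_i$. This moves $M$ by at most $\mathrm{poly}\cdot\sqrt\tau\le\omega^{40}/2$ and leaves $v_i\ge1/(2n)$. The analysis for $\tau=0$ therefore applies.

If $\tau>\omega^{100}$, the instance is regular with parameter $\omega^{-100}$. We use this parameter for the second run. ∎

## Appendix D. Prediction from a candidate list

To *freeze* a unit is to replace $(s_i)_+$ by $s_i$ or by $0$. Freezing preserves the homogeneity of $h-c$ about $x_*$.

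**Lemma D.1 (Convex fitting).** *Assume (1), and let $\eta\le n^{-C_0}$ for a sufficiently large absolute constant $C_0$. Suppose freezing some units changes the label with probability at most $\sqrt\eta$. Suppose a list approximates within $\eta$ every unfrozen unit with $|a_i|\ge\eta$. Then the guarantee of Theorem 2 can be attained in time polynomial in $n$, $1/\eta$ and the list size.*

*Proof.* Delete also the unfrozen units with $|a_i|<\eta$. This changes the network by more than $\sqrt\eta$ with probability at most $\mathrm{poly}\cdot\sqrt\eta$. Call the resulting network, label and conditional mean $\widetilde h,\widetilde y,\widetilde F$. By Lemma A.1,
$$
\|F-\widetilde F\|_2^2\le\Pr(y\ne\widetilde y)\le\mathrm{poly}\cdot\eta^{1/4}. \tag{11}
$$

Let $\Psi(g)=g\Phi(g)+\varphi(g)$. This function is convex, with $\Psi'=\Phi$, $\Psi''\le1$ and $\Psi(g)\ge g_+$. For $p\in[0,1]$, define
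$$
\Gamma(g,p)=\Psi(g)-pg-\inf_{g'}\{\Psi(g')-pg'\}.
$$
The infimum is nonnegative. Evaluating at $g'=g-(\Phi(g)-p)$ shows that
$$
\Gamma(g,p)\ge\tfrac12(\Phi(g)-p)^2. \tag{12}
$$

Choose a small inverse polynomial $\rho<1/n$, and put $g_*=\widetilde h/\max\{\tau,\rho\}$. If $\tau\ge\rho$, then $\Gamma(g_*,\widetilde F)=0$. Otherwise $|c|\ge1/n$ and $g_*(\Phi(g_*)-\widetilde F)\le0$. In that case Lemma A.1 gives
$$
\mathbb E\,\Gamma(g_*,\widetilde F)\le\mathbb E\,\varphi(\widetilde h/\rho)\le\mathrm{poly}\cdot\rho .
$$

Discard candidates $\ell$ with $|\ell(0)|>2n$. Let $\mathcal G$ consist of linear combinations of $1,x_1,\dots,x_d$ and the remaining $(\ell)_+$, with coefficient $\ell_1$-norm at most $n^4/\rho$. Its members are one-hidden-layer ReLU networks of $L^2$-norm at most $\mathrm{poly}/\rho$. One of them is within $\mathrm{poly}\cdot\eta/\rho$ of $g_*$.

Minimize the empirical mean of $\Psi(g)-yg$ over $\mathcal G$ to accuracy $\rho$, using fresh samples. This is a convex program with a loss that is 1-Lipschitz in $g$. By symmetrization, contraction and Markov's inequality, polynomially many samples give uniform deviation at most $\rho$ with the required probability.

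By (11), replacing $y$ with $\widetilde y$ changes each population risk by at most $\mathrm{poly}\cdot\eta^{1/8}/\rho$. Hence
$$
\mathbb E\,\Gamma(\widehat g,\widetilde F)\le\mathrm{poly}\cdot(\rho+\eta^{1/8}/\rho).
$$
Choose $\rho$ first and $C_0$ second, and apply (11) and (12). ∎

### Proof of Theorem 2

Set $\eta=n^{-C_0}$. If every $v_i\ge1/n$, apply Theorem 1 with parameter $1/\eta$, followed by Lemma D.1 with no frozen units.

In general, first estimate $\mathbb Ey$ within $n^{-2}/4$. If one label has estimated probability at most $n^{-2}/2$, a constant predictor suffices. We may therefore assume that both labels have probability greater than $3\eta$.

Put $J=\sqrt{2\log(1/\eta)}$. Freeze each unit with $|b_i|>J$ in its more likely state. Each such change affects an event of probability at most $\eta$.

Call a remaining unit *light* if $\min\{p_i,1-p_i\}\le\eta^{2+8\kappa^2}$. Let $y_i^0$ be its majority label on $H_i$, and define $\pi_ix=x-s_i(x)u_i$. Then
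$$
h(x)=h(\pi_ix)+a_i(s_i(x))_+ . \tag{13}
$$

Given $s_i=t$, the point $\pi_ix$ has the conditional Gaussian law on $H_i$, translated by $-t(u_i-w_i)$. This translation has length at most $\kappa|t|$. By Cauchy–Schwarz, it raises a probability $p$ to at most $e^{\kappa^2t^2/2}\sqrt p$. Since $\Pr(|s_i|>2J)\le2\eta$, a light unit satisfies
$$
\Pr\big(y(\pi_ix,Z)\ne y_i^0\big)\le2\eta+e^{2\kappa^2J^2}\eta^{1+4\kappa^2}=3\eta. \tag{14}
$$

Say that unit $i$ *favors* label $1$ if $a_i>0$, and label $0$ otherwise. If it favored $y_i^0$, then (13) and (14) would give $y=y_i^0$ with probability at least $1-3\eta$, which we excluded. So it favors the other label.

Freeze every light unit to $s_i$. This changes $h$ only where $s_i<0$, and there it moves $h$ toward label $y_i^0$. Outside the event in (14), the label at such a point already equals $y_i^0$, by (13). Thus, outside the union of the exceptional events, every change reinforces the existing label. All the freezings together change the label with probability at most $3k\eta\le\sqrt\eta$.

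Every unfrozen unit has $v_i\ge\eta^{3+8\kappa^2}/6$. Apply Theorem 1 with parameter $6\eta^{-3-8\kappa^2}=n^{O(\kappa^2)}$, followed by Lemma D.1. Enlarging $n$ by a constant factor absorbs the sum of the failure probabilities. ∎

### Proof of Theorem 3

Put $\epsilon=1/(10n)$. Since $\mathbb Ey^4\le\mathrm{poly}$, there is an integer $B\le\mathrm{poly}$ such that clipping $y$ to $[-B,B]$ changes it by at most $\epsilon$ in $L^2$. The clipped label is within $\epsilon$ of
$$
-B+\epsilon\sum_{\zeta}\mathbf 1\{y>\zeta\}, \tag{15}
$$
where $\zeta$ ranges over the multiples of $\epsilon$ in $(-B,B]$. We learn the conditional mean of each indicator to error $\epsilon/(2B)$.

Estimate each indicator's mean, and use a constant predictor when it is sufficiently close to zero or one. For every other $\zeta$, continuity and monotonicity give
$$
\{\psi>\zeta\}=(\theta,\infty),\qquad \psi(\theta)=\zeta .
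$$
Chebyshev's inequality gives $|\theta|\le\mathrm{poly}$. The indicator is a binary label for the network with output bias $c-\theta$, and
$$
|c-\theta|\ge|\psi(c)-\zeta|/n .
$$

All but at most one threshold therefore satisfy $|c-\theta|\ge\epsilon/(3n)$. Theorem 2, with a polynomially larger parameter, applies to them. The exceptional threshold contributes at most $\epsilon$ to (15), because its predictor takes values in $[0,1]$. Summing the errors and failure probabilities proves the theorem. ∎

### Proof of Proposition 2

Let $\eta$ be a small inverse polynomial. We first list all units with $m_i,|a_i|\ge\eta$.

For such a unit, the bound $\mathbb E[y^2\mid s_i=0]\le\mathrm{poly}$ gives $\varphi(b_i)\ge\eta/\mathrm{poly}$. It also shows that, conditionally on $H_i$, the value $h$ lies in $[\eta,\mathrm{poly}/\eta]$ with probability at least $\eta^2/\mathrm{poly}$.

Put $\tau'=\eta/n$ and cover this interval by a grid of spacing $\tau'$. For each grid point $\zeta$, generate the label $\mathbf 1\{y+\tau'Z>\zeta\}$ with fresh Gaussian noise. It equals $\mathbf 1\{h-\zeta+\tau'Z>0\}$ unless $Z>n$, an event of negligible probability over polynomially many samples.

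For some $\zeta$, we have $\Pr(|h-\zeta|\le\tau'\mid s_i=0)\ge(\eta/n)^{O(1)}$. On this event both labels have constant conditional probability, so unit $i$ has visibility $(\eta/n)^{O(1)}$. Applying Theorem 1 at every grid point gives the desired list.

In case (a), use this list in Lemma D.1 for each threshold in (15), with no frozen units.

In case (b), estimate $\mathbb Ey$ first. If it is below a sufficiently small inverse polynomial, output zero; this is accurate because $\mathbb Ey^2\le(\mathbb Ey\,\mathbb Ey^3)^{1/2}$. Otherwise choose $\eta$ so that $\mathbb Ey>4k\eta$.

The function $h$ is concave, so (4) applies to $h_+\gamma$. If $m_i<\eta$, one side of $H_i$ has mass at most $2\eta$ under this measure. Let $K$ be the intersection of the opposite closed sides, and freeze each such unit in its state on $K$. The resulting network $\widetilde h$ is concave, satisfies $\widetilde h\ge h$, and equals $h$ on $K$.

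Under $\widetilde h_+\gamma$, the set $K$ has boundary measure at most $k\eta$ and mass greater than $2k\eta$. Another application of (4) bounds the mass of $K^c$ by $2k\eta$. Hence, for every $\zeta>0$,
$$
\Pr\big(\mathbf 1\{h>\zeta\}\ne\mathbf 1\{\widetilde h>\zeta\}\big)\le2k\eta/\zeta .
$$
Since $y\ge0$, only thresholds $\zeta\ge\epsilon$ are needed. For small enough $\eta$, Lemma D.1 applies to them as in the proof of Theorem 3. ∎
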